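# Asymptotic normality for generalized linear models with unmeasured confounders: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests for differential gene expression are distorted by latent factors that are correlated with the covariate of interest. For generalized linear models, Du, Wasserman and Roeder proposed to remove such factors by projection and debiasing. Their main theorem asserts that the standardized estimator is asymptotically standard normal. We show that the theorem is false as stated, so it cannot be proved at full strength: in an example satisfying all of its hypotheses, the limit is $\mathcal N(0,5)$. We then give a short, self-contained proof of a corrected theorem for the same estimator. First, resetting all badly estimated samples and genes at once turns an average error bound into individual bounds. Next, a duality argument linearizes the estimated projection. Finally, a Taylor expansion gives the limit law, which has a second variance component. The original conclusion is recovered when a weighted regression coefficient of the confounders on the tested covariate tends to zero.

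## 1 Introduction

A genomic study compares the expression of thousands of genes across conditions, usually without recording every variable that affects expression. Since Leek and Storey (2008), the standard remedy has been to model the missing variables as latent factors shared by all genes. For the linear model, Wang et al. (2017) show that the adjusted estimator can match an oracle that observes the factors. Even the oracle pays for confounding. In their normalization its variance is multiplied by $1+\|\alpha\|^2$, where $\alpha$ is the regression coefficient of the factors on the covariate. Bing et al. (2024) develop projection-based inference for the linear model.

For nonlinear factor models, Chen et al. (2020) and Chen and Li (2022a) bound the average error of joint maximum likelihood. Chen and Li (2022b) obtain entrywise bounds after a refinement step. Limit distributions are derived by Chen et al. (2021), Wang (2022) and Ouyang et al. (2024, 2026), for estimators or normalizations different from those considered here.

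Du et al. (2025), henceforth DWR, combine joint maximum likelihood, a constrained lasso, and a projected version of the bias correction of Javanmard and Montanari (2014). Their main result, Theorem 6 in the arXiv version of March 2025, asserts that

$$\sqrt n\,(\hat b^{\rm de}_{j1}-b_{j1})/\sigma_j\xrightarrow{d}\mathcal N(0,1)\tag{1.1}$$

under arbitrary confounding. Their $\sigma_j$ contains no counterpart of the factor $1+\|\alpha\|^2$, and Proposition 5 below shows that (1.1) fails under their hypotheses. In its place we prove Theorem 4, which identifies the missing term and says when it is negligible. Remark 1 compares the hypotheses, including the points where ours are narrower.

The argument of DWR uses fifteen lemmas, involving singular vector perturbation, eigenvalue spacing, a cone condition and restricted strong convexity. Ours uses three lemmas and none of these devices. It takes no result from DWR or from factor model theory.

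Several ingredients are borrowed. The initial Frobenius bound is the rank argument used by Chen and Li (2022a) and by DWR. The expansion of a loading has the form familiar from Bai (2003) and Wang (2022). Riesz representers are standard in semiparametric theory (Shen, 1997), and leave-one-out comparisons are standard in high-dimensional estimation (El Karoui et al., 2013). We have not seen the simultaneous reset of Lemma B.2 elsewhere.

**Organization and Notation.** Section 2 introduces the model, Section 3 analyzes the estimators, and Section 4 gives the limit theorem and the counterexample. All proofs are in the appendix.

Rows of a matrix $T$ are written $t_k$, and columns $T_k$. The projection onto its column space is $\mathcal P_T$, and $\mathcal P_T^\perp=I-\mathcal P_T$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{1,1}$ for the entrywise $\ell_1$-norm. Scalar functions act entrywise. We write $U\lesssim V$ if $U\le KV$ with probability tending to one, where $K=O_P(1)$ does not depend on sample indices, gene indices or other free arguments. We write $U\asymp V$ if this holds in both directions.

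## 2 Modeling Differential Expression

### 2.1 Generalized linear model with hidden confounders

Let $x\in\mathbb R^d$ be observed and $z\in\mathbb R^r$ be latent. Given $f=(x^\top,z^\top)^\top$, the responses $y_1,\dots,y_p$ are independent, with densities

$$h(y_k)\exp\{y_k\theta_k-A(\theta_k)\},\qquad \theta=Bx+\Gamma z.$$

The family is regular and minimal, so $A$ is smooth and $A''>0$ on the open natural parameter space. Write $z=Dx+w$ with $\mathbb E[wx^\top]=0$.

To separate $B$ from $\Gamma$, DWR assume that

$$\|\mathcal P_\Gamma B\|_{1,1}=O\big(p^{k_0/2}\|\mathcal P_\Gamma B\|_F\big)\quad\text{for some }k_0\in[0,1).\tag{2.1}$$

Under their conditions on the loadings, this amounts to exact orthogonality.

**Proposition 1 (Identification of $B$).** *Suppose that $\max_k\|\gamma_k\|\le C$ and $\Gamma^\top\Gamma/p\succeq I/C$. Then (2.1) holds if and only if $\Gamma^\top B=0$ for all large $p$.*

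### 2.2 Random samples

As in DWR, there are $2n$ independent samples. The half $\mathcal D_2$, with $i>n$, is used for estimation. The half $\mathcal D_1$, with $i\le n$, is used for debiasing. Put $\epsilon_{ik}=y_{ik}-A'(\theta_{ik})$.

The matrices $X,Z,W,Y,\Theta$, $F=(X,Z)$ and $E=(\epsilon_{ik})$ always have the $n$ rows of $\mathcal D_2$. The loss is

$$\mathcal L(\bar\Theta)=\frac1n\sum_{i>n}\sum_k\{A(\bar\theta_{ik})-y_{ik}\bar\theta_{ik}\}.$$

## 3 Estimation

Fix a compact interval $\mathcal R_C$ in the natural parameter space, and call $\mathcal R_C^{n\times p}$ the box. The estimators of DWR are as follows.

**Algorithm 1.**

1. Minimize $\mathcal L$ over matrices $X\bar B^\top+\bar W\bar\Gamma^\top$ in the box with $X^\top\bar W=0$. Denote the fit by $\hat\Theta_0$ and its latent part by $\hat W\hat\Gamma^\top$.
2. Minimize $\mathcal L+\lambda\|\bar B\|_{1,1}$ over matrices $X\bar B^\top+\bar Z\hat\Gamma^\top$ in the box with $\mathcal P_{\hat\Gamma}\bar B=0$. Denote the fit by $\hat\Theta_1=X\hat B^\top+\hat Z\hat\Gamma^\top$.

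DWR also normalize $\hat\Gamma$. Only its column space affects $\hat B$ and the debiased estimator, so we may use any basis.

The dimensions $d$ and $r$ are fixed, and $p=p_n$. The gene $j$ under test may depend on $n$.

**Assumption 1 (Model parameters).** With probability tending to one, all $\theta_{ik}$ lie in a fixed compact interval in the interior of $\mathcal R_C$. Moreover, $\max_k\|b_k\|\le C$ and $\Gamma^\top B=0$.

**Assumption 2 (Covariates).** The vector $x$ is uniformly sub-Gaussian, and the eigenvalues of $\mathbb E[xx^\top]$ lie in $[1/C,C]$.

**Assumption 3 (Latent vectors).** The vector $w$ is centered and uniformly sub-Gaussian, and the eigenvalues of $\mathbb E[ww^\top]$ lie in $[1/C,C]$. Moreover, $\max_k\|\gamma_k\|\le C$ and $\Gamma^\top\Gamma/p\succeq I/C$.

**Assumption 4 (Growth).** We have $n=o(p^2)$, $\max_i\|x_i\|^2\log p=o_P(n)$ and $0\le\lambda=o(n^{-1/4})$.

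**Remark 1 (Comparison with DWR).** We drop their eigenvalue-spacing assumption and the likelihood condition of their Corollary 4, and we use no sparsity. The condition $n=o(p^2)$ is weaker than their conditions $n/\log(nd)=o(p^{3/2})$ and $n=o(p^{2(1-k_0)})$. Their choice $\lambda\asymp\log(nd)/\sqrt n$ is covered.

Our setting is narrower than a literal reading of theirs in three respects.

- We fix $d$ and $r$, which the rates in their Theorem 3 also treat as constants.
- The box contains the truth with a margin. This holds once the constant used in the algorithm is enlarged.
- For bounded covariates our condition on $\log p$ is their $\log p=o(n)$. For unbounded covariates it is stronger by at most a factor $\log n$.

Throughout, let

$$\delta=(1/n+1/p)^{1/2},\qquad \eta=\delta+\lambda=o(n^{-1/4}),\qquad \xi=1+\max_{i\le 2n}\|f_i\|.$$

### 3.1 Estimation of latent coefficients and direct effects

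**Theorem 2 (Estimation errors).** *Under Assumptions 1–4, both fits lie in the interior of the box with probability tending to one. For a suitable basis $\hat\Gamma$, the errors $t_k=(\hat b_k-b_k,\ \hat\gamma_k-\gamma_k)$ satisfy*

$$\frac1p\sum_k\|t_k\|^2=O_P(\eta^2),\qquad\|t_j\|=O_P(\eta),\qquad\xi\max_k\|t_k\|=o_P(1).$$

In particular, $\max_k\|\hat\gamma_k\|\lesssim1$ and $\sigma_{\min}(\hat\Gamma)\gtrsim\sqrt p$. Therefore

$$\max_{k,l}|(\mathcal P_{\hat\Gamma})_{kl}|\lesssim1/p.\tag{3.1}$$

The obstacle in the proof is the box. A badly estimated sample may prevent a gene from being moved to its true value, and conversely. Moving all bad samples and genes together avoids this.

### 3.2 Estimation of the projection

Define

$$q=\mathcal P_{\hat\Gamma}^\perp e_j,\qquad H_j=\frac1n\sum_{i>n}A''(\theta_{ij})f_if_i^\top,\qquad\Pi=(0_{r\times d},\,I_r).$$

**Theorem 3 (Expansion of the projection).** *Under Assumptions 1–4,*

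$$B^\top q=b_j+O_P(\delta^2),\qquad\Gamma^\top q=-\Pi H_j^{-1}\frac1n\sum_{i>n}f_i\epsilon_{ij}+O_P(\delta^2).$$

Thus $q$ annihilates the estimated loadings, but leaves a component of order $n^{-1/2}$ in the true ones.

## 4 Inference

### 4.1 Projected and weighted bias correction

Let $\mathcal C$ be the $\sigma$-field generated by $\mathcal D_2$ and $f_1,\dots,f_{2n}$. As in condition (ii) of DWR's theorem, the weights $\omega_1,\dots,\omega_n$ are $\mathcal C$-measurable and uniformly bounded away from zero and infinity. Let $\hat u$ be any $\mathcal C$-measurable vector with

$$\Big\|\frac1n\sum_{i\le n}\omega_ix_ix_i^\top\hat u-e_1\Big\|_\infty\le\lambda_n=o(n^{-1/4}).\tag{4.1}$$

The vector chosen by DWR satisfies (4.1) with $\lambda_n\asymp\sqrt{\log(nd)/n}$.

DWR estimate the factors of $\mathcal D_1$ from $(\hat B,\hat\Gamma)$ and a set of genes, without giving a formula. We use constrained maximum likelihood. Let $\mathcal K$ be any nonrandom set of genes with $\sum_{k\in\mathcal K}\gamma_k\gamma_k^\top\succeq cpI$ for a constant $c>0$. It may be the set of all genes. For $i\le n$, let $\hat\theta_i=\hat Bx_i+\hat\Gamma\hat z_i$, where $\hat z_i$ minimizes

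$$\sum_{k\in\mathcal K}\{A(\hat\theta_{ik})-y_{ik}\hat\theta_{ik}\}\quad\text{subject to}\quad\hat\theta_i\in\mathcal R_C^p.\tag{4.2}$$

With $a_i=\omega_ix_i^\top\hat u$, the estimator and variance of DWR are

$$\hat b_{j1}^{\rm de}=\hat b_{j1}+\frac1n\sum_{i\le n}a_i\sum_kq_k\frac{y_{ik}-A'(\hat\theta_{ik})}{A''(\hat\theta_{ik})},\qquad\sigma_j^2=\frac1n\sum_{i\le n}a_i^2\sum_kq_k^2\frac{A''(\theta_{ik})}{A''(\hat\theta_{ik})^2}.$$

The correction involves two more quantities:

$$m=\frac1n\sum_{i\le n}a_iz_i,\qquad\nu_j^2=m^\top\Pi H_j^{-1}\Pi^\top m.$$

Up to $o_P(1)$, the vector $m$ is the coefficient of the first covariate in the weighted regression of $z$ on $x$. For unit weights, $m=De_1+o_P(1)$.

Call the weights *stable* if $n^{-1}\sum_i(\omega_i-\omega_i^0)^2=o_P(1)$ for some $\omega_i^0=\omega^0(f_i)$ bounded away from zero and infinity.

**Theorem 4 (Asymptotic normality).** *Suppose that Assumptions 1–4 hold.*

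*(a) The debiased estimator satisfies*

$$\sqrt n(\hat b^{\rm de}_{j1}-b_{j1})=\frac1{\sqrt n}\sum_{i\le n}\frac{a_i\epsilon_{ij}}{A''(\theta_{ij})}-m^\top\Pi H_j^{-1}\frac1{\sqrt n}\sum_{i>n}f_i\epsilon_{ij}+o_P(1).\tag{4.3}$$

*(b) If $m=o_P(1)$, then (1.1) holds.*

*(c) If the weights are stable, then under arbitrary confounding*

$$\frac{\sqrt n\,(\hat b^{\rm de}_{j1}-b_{j1})}{(\sigma_j^2+\nu_j^2)^{1/2}}\xrightarrow{d}\mathcal N(0,1),$$

*and (1.1) holds only if $m=o_P(1)$.*

Stability prevents the weights from depending, in the limit, on the noise in the second sum of (4.3).

**Remark 2 (The omitted term).** The second sum in (4.3) comes from $q^\top\Gamma m$. The four-term decomposition in Appendix E.1 of DWR omits this term.

### 4.2 A counterexample

Take Gaussian responses with unit variance, $d=r=1$, $p=n$, $\omega_i=1$, $\mathcal R_C=[-5,5]$, and the tuning parameters of DWR. Let $x$ and $w$ be independent uniform signs, and let $z=2x+w$. For $\tau\in\{0,n^{-1/2}\}$, set

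$$(b_1,\gamma_1)=(\tau^2/2,\,1),\qquad(b_2,\gamma_2)=(\tau,\,-\tau/2),\qquad(b_k,\gamma_k)=(0,1)\quad(k\ge3).$$

**Proposition 5 (Failure of (1.1)).** *Both models satisfy every hypothesis of Theorem 6 of DWR, and $\sigma_2\to1$ in probability. However:*

*(a) In both models, $\sqrt n(\hat b_{21}^{\rm de}-b_{21})/\sigma_2\xrightarrow{d}\mathcal N(0,5)$.*

*(b) No estimator $\tilde b$, even one that observes the $z_i$, satisfies $\sqrt n(\tilde b-b_{21})\xrightarrow{d}\mathcal N(0,1)$ in both models.*

A nominal 5% test based on (1.1) therefore has asymptotic size about 38% in this example. For Gaussian responses, $\hat z_i$ cancels from the estimator, so the choice (4.2) plays no role. Part (b) is an elementary two-point bound that does not use Theorems 3 and 4.

## 5 Discussion

The projected estimator has two sources of first-order error: the noise in the debiasing sample and the error in the loading of the tested gene. The variance of DWR accounts for the first. The second vanishes only with the weighted association between the confounders and the tested covariate.

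Our results concern one gene at a time and global minimizers of the stated programs. We do not treat family-wise error control, growing $d$, or non-canonical links.

# Appendix

| Appendix | Content |
|---|---|
| A | Proof of Proposition 1 |
| B | Proof of Theorem 2, with Lemmas B.1 and B.2 |
| C | Proof of Theorem 3 |
| D | Proofs of Theorem 4 and Proposition 5, with Lemma D.1 |

## A Proof of Proposition 1

If $v=\Gamma a$, then $\|v\|_\infty\le C\|a\|\le C^{3/2}\|v\|/\sqrt p$. Since $\|v\|^2\le\|v\|_1\|v\|_\infty$, we get $\|v\|_1\ge C^{-3/2}\sqrt p\,\|v\|$. Summing over the columns of $\mathcal P_\Gamma B$ gives

$$\|\mathcal P_\Gamma B\|_{1,1}\ge C^{-3/2}\sqrt p\,\|\mathcal P_\Gamma B\|_F.$$

For large $p$, this is compatible with (2.1) only if $\mathcal P_\Gamma B=0$. The converse is trivial. ∎

## B Estimation of latent coefficients and direct effects

### B.1 Preparatory definitions

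We work on the event in Assumption 1, which depends only on the $f_i$.

Call a triple $(\bar B,\bar Z,\bar\Gamma)$ *feasible* if $\bar\Theta=X\bar B^\top+\bar Z\bar\Gamma^\top$ lies in the box. Its *error* is the pair $S=\bar Z-Z$, $T=(\bar B-B,\ \bar\Gamma-\Gamma)$, measured by

$$|(S,T)|^2=\|S\|_F^2/n+\|T\|_F^2/p.$$

We have the identity

$$\bar\Theta-\Theta=FT^\top+S\bar\Gamma^\top.\tag{B.1}$$

Let $\kappa=\min_{\mathcal R_C}A''>0$. For any two matrices in the box, Taylor's theorem gives

$$\frac\kappa2\|\bar\Theta-\tilde\Theta\|_F^2\le\langle Y-A'(\tilde\Theta),\bar\Theta-\tilde\Theta\rangle+n\{\mathcal L(\bar\Theta)-\mathcal L(\tilde\Theta)\}.\tag{B.2}$$

The noise levels of sample $i$ and gene $k$ are

$$\rho_i=1+\|f_i\|+\frac{\|\epsilon_i\|+\|\Gamma^\top\epsilon_i\|}{\sqrt p},\qquad\rho_k'=1+\frac{\|E_k\|+\|F^\top E_k\|}{\sqrt n}.$$

### B.2 Proof of Theorem 2

**Part (1) The first fit.** Every feasible triple can be rewritten to satisfy the constraint of Step 1, by moving $\mathcal P_X\bar Z\bar\Gamma^\top$ into the covariate term. Hence $\hat\Theta_0$ minimizes $\mathcal L$ over all feasible triples.

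The matrix $\Delta=\hat\Theta_0-\Theta$ has rank at most $d+2r$, so $\langle E,\Delta\rangle\le\sqrt{d+2r}\,\|E\|\|\Delta\|_F$. By (B.2) and Lemma B.1,

$$\|\Delta\|_F\lesssim\sqrt{np}\,\delta,\qquad\|Y-A'(\hat\Theta_0)\|\lesssim\|E\|+\|\Delta\|_F\lesssim\sqrt{np}\,\delta.\tag{B.3}$$

To choose the basis, note that $\hat W\hat\Gamma^\top=\mathcal P_X^\perp\hat\Theta_0$, so

$$Z^\top\hat W\hat\Gamma^\top=Z^\top\mathcal P_X^\perp Z\,\Gamma^\top+Z^\top\mathcal P_X^\perp\Delta.$$

The first term has $r$th singular value $\gtrsim n\sqrt p$, and the second has norm $\lesssim n\sqrt p\,\delta$. Thus $Z^\top\hat W$ is invertible. Put

$$R=(Z^\top\hat W)^{-1}Z^\top\mathcal P_X^\perp Z,\qquad\hat Z_0=\mathcal P_XZ+\hat WR,$$

and replace $\hat\Gamma$ by $\hat\Gamma R^{-\top}$. Then $\hat\Theta_0$ is represented by a triple $(\hat B_0,\hat Z_0,\hat\Gamma)$ whose error $(S,T)$ satisfies $F^\top S=0$.

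The two terms in (B.1) are now orthogonal. So (B.3) gives, in turn, $\|T\|_F\lesssim\sqrt p\,\delta$, $\sigma_{\min}(\hat\Gamma)\gtrsim\sqrt p$ and $\|S\|_F\lesssim\sqrt n\,\delta$. Case (i) of Lemma B.2, with $\bar\delta=\delta$, shows that $\hat\Theta_0$ is interior and that

$$|(S,T)|\lesssim\delta,\qquad\|s_i\|\lesssim\delta\rho_i,\qquad\|t_k\|\lesssim\delta\rho_k',\qquad\xi\max_k\|t_k\|=o_P(1).\tag{B.4}$$

This already proves (3.1).

**Part (2) The second fit.** Write $\hat{\mathcal P}=\mathcal P_{\hat\Gamma}$. In a feasible triple $(\tilde B,\tilde Z,\hat\Gamma)$, the matrix $X\tilde B^\top\hat{\mathcal P}$ can be moved into the latent term. Optimality in Step 2 and (3.1) therefore give

$$\mathcal L(\hat\Theta_1)-\mathcal L(\tilde\Theta)\le\lambda\|\hat{\mathcal P}^\perp(\hat B-\tilde B)\|_{1,1}\lesssim\lambda\sum_k\|\hat b_k-\tilde b_k\|.\tag{B.5}$$

Let $U=\hat\Theta_1-\hat\Theta_0$. Since $U\hat{\mathcal P}^\perp=X(\hat B-\hat B_0)^\top\hat{\mathcal P}^\perp$, we have

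$$\|\hat{\mathcal P}^\perp(\hat B-\hat B_0)\|_F\lesssim\|U\|_F/\sqrt n.$$

Apply (B.2) with $\tilde\Theta=\hat\Theta_0$. The bounded rank of $U$, (B.3), and the first inequality of (B.5) yield $\|U\|_F^2\lesssim\sqrt{np}\,(\delta+\lambda)\|U\|_F$. Also,

$$\|\hat{\mathcal P}(\hat B-\hat B_0)\|_F=\|\hat{\mathcal P}\hat B_0\|_F\lesssim\|\hat\Gamma^\top\hat B_0-\Gamma^\top B\|_F/\sqrt p\lesssim\sqrt p\,\delta.$$

Hence $\|\hat B-\hat B_0\|_F\lesssim\sqrt p\,\eta$. The identity $(\hat Z-\hat Z_0)\hat\Gamma^\top=U-X(\hat B-\hat B_0)^\top$ then gives $\|\hat Z-\hat Z_0\|_F\lesssim\sqrt n\,\eta$.

The error of $(\hat B,\hat Z,\hat\Gamma)$ thus has norm $\lesssim\eta$. By (B.4) and (B.5), case (ii) of Lemma B.2 applies with $\bar\delta=\eta$. Since $\rho_j'=O_P(1)$, the theorem follows. ∎

### B.3 Technical lemmas

We use two standard inequalities for independent centered variables satisfying $\mathbb Ee^{t\epsilon}\le e^{Kt^2}$ for $|t|\le1/K$. The constant $K'$ below depends only on $K$.

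- Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) states that $\mathbb P\{|\sum_i c_i\epsilon_i|>K'(\|c\|\sqrt u+\|c\|_\infty u)\}\le2e^{-u}$. In particular, every moment of $\sum_i c_i\epsilon_i/\|c\|$ is bounded.
- By Latała (2005, Theorem 2), an $n\times p$ matrix of such variables has expected operator norm at most $K'\{\sqrt n+\sqrt p+(np)^{1/4}\}$.

**Lemma B.1 (Design and noise).** *Under Assumptions 1–4, the following hold.*

*(a) The $f_i$ are uniformly sub-Gaussian. In either half, the eigenvalues of $n^{-1}\sum_i f_if_i^\top$ are $\asymp1$.*

*(b) $\|E\|\lesssim\sqrt{np}\,\delta$.*

*(c) The quantities $n^{-1}\sum_i\rho_i^8$, $p^{-1}\sum_k(\rho_k')^4$ and $\rho_j'$ are $O_P(1)$. Moreover, $\xi\eta\max_i\rho_i=o_P(1)$.*

*(d) $\max_k\|E_k\|_1\lesssim n$ and $\xi\max_k\|F^\top E_k\|=o_P(n)$.*

*Proof.* Since $\Gamma^\top\theta_i=\Gamma^\top\Gamma z_i$, the $z_i$ are uniformly bounded on our event. By Chebyshev's inequality, $(X,W)^\top(X,W)/n$ is within $o_P(1)$ of its block-diagonal expectation. The identity $XD^\top=Z-W$ then shows that the nonrandom matrix $D$ is bounded. So $f_i$ is the image of $(x_i,w_i)$ under a bounded linear map with bounded inverse. This proves (a). It also gives $\xi\lesssim\max_i\|x_i\|\lesssim\sqrt{\log n}$, and hence $\xi^2\log p=o_P(n)$.

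Now condition on the $f_i$. The logarithmic moment generating function of $\epsilon_{ik}$ is $A(\theta_{ik}+t)-A(\theta_{ik})-tA'(\theta_{ik})$, which is at most $Kt^2$ for $|t|\le1/K$. Latała's bound gives (b). The moment bounds and Markov's inequality give the first claim of (c). Hence $\max_i\rho_i\lesssim n^{1/8}$, and the second claim follows from $\eta=o(n^{-1/4})$.

Finally, Bernstein's inequality and a union bound give

$$\max_k\|E_k\|_1\lesssim n+\log p,\qquad\max_k\|F^\top E_k\|\lesssim\sqrt{n\log p}+\xi\log p.$$

These imply (d). ∎

**Lemma B.2 (Simultaneous reset).** *Let $\bar\delta\in\{\delta,\eta\}$, and let $(\bar B,\bar Z,\bar\Gamma)$ be feasible with $|(S,T)|\lesssim\bar\delta$. Suppose that*

$$\mathcal L(\bar\Theta)-\mathcal L(\tilde\Theta)\lesssim\bar\delta\sum_k\|\bar b_k-\tilde b_k\|\tag{B.6}$$

*holds in one of the following two senses.*

*(i) It holds for all feasible triples $(\tilde B,\tilde Z,\tilde\Gamma)$.*

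*(ii) It holds for all feasible triples with $\tilde\Gamma=\bar\Gamma$, and in addition $\|\bar\gamma_k-\gamma_k\|\lesssim\bar\delta\rho_k'$ and $\xi\max_k\|\bar\gamma_k-\gamma_k\|=o_P(1)$.*

*Then*

$$\|s_i\|\lesssim\bar\delta\rho_i,\qquad\|t_k\|\lesssim\bar\delta\rho_k',\qquad\xi\max_k\|t_k\|=o_P(1),\qquad\max_{i,k}|\bar\theta_{ik}-\theta_{ik}|=o_P(1).$$

*Proof.* Let $M=M_n\to\infty$ be nonrandom and sufficiently slow. No implied constant below depends on $M$.

**Part (1) The competitor.** Put $\Gamma^\circ=\Gamma$ in case (i) and $\Gamma^\circ=\bar\Gamma$ in case (ii). Reset $\bar z_i$ to $z_i$ for every $i$ in

$$I=\{i:\|s_i\|>M\bar\delta\rho_i\}.$$

Call the result $\tilde Z$, and put $\tilde F=(X,\tilde Z)$. Next reset $(\bar b_k,\bar\gamma_k)$ to $(b_k,\gamma_k^\circ)$ for every $k$ in

$$J=\{k:\|(\bar b_k-b_k,\ \bar\gamma_k-\gamma_k^\circ)\|>M\pi_k\},\qquad\pi_k=\bar\delta+\|\gamma_k^\circ-\gamma_k\|+\|\tilde F^\top E_k\|/n.$$

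In case (ii), this leaves $\bar\Gamma$ unchanged. The error of the resulting triple $(\tilde B,\tilde Z,\tilde\Gamma)$ satisfies

$$|(\tilde S,\tilde T)|\le|(S,T)|,\qquad\|\tilde s_i\|\le M\bar\delta\rho_i,\qquad\|\tilde t_k\|\le2M\pi_k.\tag{B.7}$$

We will show that $I$ and $J$ are empty.

**Part (2) Feasibility.** We have $\|\tilde F^\top E_k\|\le\|F^\top E_k\|+\|\tilde S^\top E_k\|$. Bounding the last term by $\|S\|_F\|E_k\|$ gives $\pi_k\lesssim\bar\delta\rho_k'$. Bounding it by $\max_i\|\tilde s_i\|\,\|E_k\|_1$ and using Lemma B.1 gives $\xi\max_k\pi_k\le M\,o_P(1)$, where the $o_P(1)$ term does not involve $M$.

For slow $M$, both $\xi\max_k\|\tilde t_k\|$ and $\max_i\|\tilde s_i\|$ are therefore $o_P(1)$. By (B.1), so is $\max_{i,k}|\tilde\theta_{ik}-\theta_{ik}|$. The competitor is thus feasible.

**Part (3) Curvature.** Let $S'=S-\tilde S$ and $T'=T-\tilde T$. Their nonzero rows are indexed by $I$ and $J$, respectively, and

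$$\bar\Theta-\tilde\Theta=S'\tilde\Gamma^\top+\tilde FT'^\top+S'(\bar\Gamma-\tilde\Gamma)^\top.\tag{B.8}$$

Every threshold is at least $M\bar\delta$, so $|I|\lesssim n/M^2$ and $|J|\lesssim p/M^2$. The rows of $\Gamma$ in $J$ thus have total squared norm $o_P(p)$. By Cauchy–Schwarz, the rows of $F$ in $I$ have total squared norm at most $(|I|\sum_i\|f_i\|^4)^{1/2}=o_P(n)$. After deleting these rows, we still have

$$\sigma_{\min}(\tilde\Gamma_{J^c})\gtrsim\sqrt p,\qquad\sigma_{\min}(\tilde F_{I^c})\gtrsim\sqrt n.$$

On $I\times J^c$ only the first term of (B.8) survives, and on $I^c\times J$ only the second. Hence

$$Q:=p\|S'\|_F^2+n\|T'\|_F^2\lesssim\|\bar\Theta-\tilde\Theta\|_F^2.$$

**Part (4) Scores.** Let $G=Y-A'(\tilde\Theta)$. By (B.1) and (B.7), $\|G\|\lesssim\sqrt{np}\,\bar\delta$.

For $i\in I$ we have $\tilde\theta_i-\theta_i=\tilde Tf_i$, so

$$\|\tilde\Gamma^\top g_i\|\lesssim\|\Gamma^\top\epsilon_i\|+\|T\|_F\|\epsilon_i\|+\sqrt p\,\|T\|_F\|f_i\|\lesssim p\bar\delta\rho_i\le p\|s_i'\|/M.$$

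For $k\in J$ we have $\tilde\Theta_k-\Theta_k=Z(\gamma_k^\circ-\gamma_k)+\tilde S\gamma_k^\circ$, so

$$\|\tilde F^\top G_k\|+n\bar\delta\lesssim n\pi_k\le n\|t_k'\|/M.$$

Inserting (B.6) and (B.8) into (B.2) now gives

$$Q\lesssim\sum_{i\in I}\|\tilde\Gamma^\top g_i\|\|s_i'\|+\sum_{k\in J}\big(\|\tilde F^\top G_k\|+n\bar\delta\big)\|t_k'\|+\|G\|\|S'\|_F\|T'\|_F\lesssim(M^{-1}+\bar\delta)Q.$$

Thus $Q=0$ with probability tending to one, and the competitor is the original triple. Part (2) gives the last two claims. By (B.7), the first two hold up to a factor $M$, for every sufficiently slow $M\to\infty$. This is equivalent to their holding up to a factor $O_P(1)$. ∎

## C Proof of Theorem 3

Here $v=(S,T)$ is the error of the first fit, which satisfies (B.4). Write $\Delta=\hat\Theta_0-\Theta$, $G=Y-A'(\hat\Theta_0)$, $V=A''(\Theta)$ and $T_\Gamma=\hat\Gamma-\Gamma$. For any pair $v'=(S',T')$, define

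$$\mathcal Jv'=FT'^\top+S'\Gamma^\top,\qquad[v',v'']=\frac1{np}\langle V\odot\mathcal Jv',\mathcal Jv''\rangle,$$

where $\odot$ is the entrywise product.

The space $\mathcal H=\{v':F^\top S'=0\}$ contains $v$. On it the two terms of $\mathcal Jv'$ are orthogonal, so $[v',v']\asymp|v'|^2$.

**Part (1) Linearizing the score equations.** Since $\hat\Theta_0$ is an interior minimizer,

$$G\hat\Gamma=0,\qquad(X,\hat Z_0)^\top G=0.\tag{C.1}$$

Together with (B.3), these give, for every $v'$,

$$|\langle G,\mathcal Jv'\rangle|\le\|G\|\big(\|S\|_F\|T'\|_F+\|S'\|_F\|T\|_F\big)\lesssim np\,\delta^2|v'|.$$

Next, $\Delta=\mathcal Jv+ST_\Gamma^\top$, and $|\Delta_{ik}|\lesssim\delta\rho_i\rho_k'$ by (B.1) and (B.4). Taylor expansion yields

$$G=E-V\odot\mathcal Jv+N,\qquad|N_{ik}|\lesssim(\delta\rho_i\rho_k')^2.\tag{C.2}$$

Lemma B.1(c) gives $\|N\|_F\lesssim\sqrt{np}\,\delta^2$ and $\|N_j\|\lesssim\sqrt n\,\delta^2$. Therefore

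$$\Big|[v,v']-\frac1{np}\langle E,\mathcal Jv'\rangle\Big|\lesssim\delta^2|v'|\quad\text{for every }v'.\tag{C.3}$$

**Part (2) Linear functionals of the error.** Let $\phi$ be a linear functional that depends only on $(F,E_j)$ and satisfies $|\phi(v')|\lesssim|v'|$. We claim that

$$\phi(v)=O_P(\delta^2).\tag{C.4}$$

Let $v'\in\mathcal H$ be its Riesz representer, so that $\phi=[\,\cdot\,,v']$ on $\mathcal H$. Then $v'$ depends only on $(F,E_j)$, and $|v'|\lesssim1$.

Given $(F,E_j)$, the contribution of the columns $k\ne j$ to $\langle E,\mathcal Jv'\rangle$ is centered, with variance $\lesssim\|\mathcal Jv'\|_F^2\lesssim np$. Column $j$ contributes at most

$$\|F^\top E_j\|\|T'\|_F+C\|E_j\|\|S'\|_F\lesssim\sqrt{np}+n.$$

Since $(\sqrt{np}+n)/(np)\lesssim\delta^2$, the claim follows from (C.3).

**Part (3) The tested gene.** By (C.1),

$$\frac{\|F^\top G_j\|}n=\frac{\|S^\top G_j\|}n\lesssim\frac{\|S^\top E_j\|}n+\frac{\|S\|_F\|\Delta_j\|}n\lesssim\delta^2,$$

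where (C.4) is applied to the coordinates of $S^\top E_j/n$. Column $j$ of (C.2) gives

$$\frac{F^\top G_j}n=\frac{F^\top E_j}n-H_jt_j-\frac{F^\top{\rm diag}(V_j)S\gamma_j}n+O_P(\delta^2).$$

The third term on the right is also $O_P(\delta^2)$ by (C.4). Hence

$$t_j=H_j^{-1}F^\top E_j/n+O_P(\delta^2).\tag{C.5}$$

**Part (4) The projection.** Write $q=e_j-\hat\Gamma c/p$, where $c=(\hat\Gamma^\top\hat\Gamma/p)^{-1}\hat\gamma_j=O_P(1)$. From $B^\top\Gamma=0$ and $\hat\Gamma^\top q=0$ we obtain

$$B^\top q=b_j-\frac{B^\top T_\Gamma}p\,c,\qquad\Gamma^\top q=-T_\Gamma^\top q=-\Pi t_j+\frac{T_\Gamma^\top\Gamma+T_\Gamma^\top T_\Gamma}p\,c.$$

The entries of $B^\top T_\Gamma/p$ and $T_\Gamma^\top\Gamma/p$ are $O_P(\delta^2)$ by (C.4). Those of $T_\Gamma^\top T_\Gamma/p$ are $O_P(\delta^2)$ by (B.4). Substituting (C.5) completes the proof. ∎

## D Asymptotic normality of the debiased estimator

In this appendix $i\le n$, $\Delta_{ik}=\hat\theta_{ik}-\theta_{ik}$, and $t_k$ is as in Theorem 2. Conditional expectation given $\mathcal C$ is written $\mathbb E_{\mathcal C}$. Bounds on conditional moments have $\mathcal C$-measurable constants and hold on $\mathcal C$-measurable events of probability tending to one.

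### D.1 Proof of Theorem 4

Let $\bar x=n^{-1}\sum_ia_ix_i$. By (4.1), $\|\bar x-e_1\|_\infty\le\lambda_n$ and $\|\hat u\|\asymp1$. Hence $|a_i|\lesssim\|x_i\|$, $n^{-1}\sum_ia_i^2\asymp1$ and $\|m\|\lesssim1$. By (3.1) and Theorem 2,

$$\|q-e_j\|^2\lesssim1/p,\qquad\sum_k|q_k|\lesssim1,\qquad\sum_k|q_k|\|t_k\|^2\lesssim\eta^2.\tag{D.1}$$

**Part (1) Decomposition.** Taylor's theorem gives

$$\frac{y_{ik}-A'(\hat\theta_{ik})}{A''(\hat\theta_{ik})}=\frac{\epsilon_{ik}}{A''(\hat\theta_{ik})}-\Delta_{ik}+O(\Delta_{ik}^2).$$

Since $q^\top\hat\theta_i=\hat b_j^\top x_i$ and $q^\top\theta_i=q^\top Bx_i+q^\top\Gamma z_i$, it follows that

$$\begin{aligned}\hat b_{j1}^{\rm de}-b_{j1}={}&\frac1n\sum_{i,k}\frac{a_iq_k\epsilon_{ik}}{A''(\hat\theta_{ik})}+q^\top\Gamma m\\&+(\hat b_j-b_j)^\top(e_1-\bar x)+(B^\top q-b_j)^\top\bar x+O\Big(\frac1n\sum_{i,k}|a_iq_k|\Delta_{ik}^2\Big).\end{aligned}\tag{D.2}$$

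On the second line, the first term is $O_P(\eta\lambda_n)$ by Theorem 2. The second is $O_P(\delta^2)$ by Theorem 3. The third is $O_P(\eta^2)$ by Lemma D.1 and (D.1). All three are $o_P(n^{-1/2})$.

**Part (2) The noise term.** Let $\zeta_{ik}=\epsilon_{ik}\{1/A''(\hat\theta_{ik})-1/A''(\theta_{ik})\}$. Replacing $\hat\theta_{ik}$ by the variable $\theta_{ik}'$ of Lemma D.1 changes $\zeta_{ik}$ by $\lesssim\epsilon_{ik}^2/p$. Given $\mathcal C$, the modified variables are centered and independent over $i$, with variances $\lesssim(1+\|f_i\|^2)(\eta^2+\|t_k\|^2)$. Therefore

$$\mathbb E_{\mathcal C}\Big|\frac1n\sum_{i,k}a_iq_k\zeta_{ik}\Big|\lesssim\sum_k|q_k|\Big(\frac1p+\frac{\eta+\|t_k\|}{\sqrt n}\Big)\lesssim\eta^2.$$

So we may replace $\hat\theta_{ik}$ by $\theta_{ik}$ in the first term of (D.2). Replacing $q$ by $e_j$ then makes a conditionally centered error of variance $\lesssim1/(np)$. Substituting Theorem 3 for $\Gamma^\top q$ proves (a).

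**Part (3) Proof of (b).** The first sum in (4.3) has conditional variance

$$\bar\sigma_j^2=\frac1n\sum_ia_i^2/A''(\theta_{ij})\asymp1.$$

By (3.1) and Lemma D.1, $|\sigma_j^2-\bar\sigma_j^2|\lesssim p^{-1}+n^{-1}\sum_ia_i^2|\Delta_{ij}|=o_P(1)$. The conditional third absolute moments of the summands add up to $O_P(n^{-1/2})$. Lyapunov's theorem, applied given $\mathcal C$, shows that this sum divided by $\sigma_j$ tends to $\mathcal N(0,1)$. The second term in (4.3) is $O_P(\|m\|)$, which proves (b).

**Part (4) Proof of (c).** Put $u^0=(n^{-1}\sum_i\omega_i^0x_ix_i^\top)^{-1}e_1$ and $a_i^0=\omega_i^0x_i^\top u^0$. Stability, boundedness of the weights and Cauchy–Schwarz give $\hat u-u^0=o_P(1)$ and $n^{-1}\sum_i(a_i-a_i^0)^2=o_P(1)$. Replacing $a_i$ by $a_i^0$ thus changes $m$, $\bar\sigma_j$, $\nu_j$ and both terms of (4.3) by $o_P(1)$.

After this replacement, condition only on $f_1,\dots,f_{2n}$. The leading part of (4.3) is a sum of $2n$ independent centered variables. Its variance is $\sigma_j^2+\nu_j^2+o_P(1)\asymp1$, and its third absolute moments add up to $O_P(n^{-1/2})$. Lyapunov's theorem gives the stated limit. It also gives

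$$\mathbb E\exp\{\mathrm i\sqrt n(\hat b_{j1}^{\rm de}-b_{j1})/\sigma_j\}=\mathbb E\exp\{-(1+\nu_j^2/\sigma_j^2)/2\}+o(1).$$

The right side tends to $e^{-1/2}$ only if $\nu_j=o_P(1)$. Since $\nu_j\asymp\|m\|$, the last claim follows. ∎

### D.2 Proof of Proposition 5

**Part (1) The hypotheses.** We have $\Gamma^\top B=0$, $|\theta_{ik}|\le4$ and $\Gamma^\top\Gamma/p\to1$. So our Assumptions 1–4, Assumptions 1–3 of DWR, and (2.1) with $k_0=0$ all hold. Their growth conditions hold because $p=n$, and their condition on the weights holds because $\omega_i=1$. For $r=1$, their spacing assumption only asks that a single variance be bounded above and below, which holds because ${\rm Var}(z)=5$.

Their remaining hypothesis, from their Corollary 4, is that with probability tending to one

$$\min_{\bar B:\,\hat{\mathcal P}\bar B=0}\mathcal L(X\bar B^\top+\hat Z\hat\Gamma^\top)\le\mathcal L(\Theta).$$

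Here $2n\mathcal L(\bar\Theta)=\|Y-\bar\Theta\|_F^2-\|Y\|_F^2$. By Theorem 2 the second fit is interior, so its score equation for $\hat Z$ gives $\hat Z\hat\Gamma^\top=Y\hat{\mathcal P}$. The choice $\bar B=\hat{\mathcal P}^\perp\hat B_0$ leaves the residual $(Y-\hat\Theta_0)\hat{\mathcal P}^\perp$. Its norm is at most $\|Y-\hat\Theta_0\|_F\le\|Y-\Theta\|_F$, as required.

**Part (2) The limit.** In probability, $\hat u\to1$, $\sigma_2^2=\hat u^2\|q\|^2\to1$, $m\to2$, and

$$H_2^{-1}\to\begin{pmatrix}1&2\\2&5\end{pmatrix}^{-1}=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}.$$

Hence $\nu_2^2\to4$, and Theorem 4(c) gives (a).

**Part (3) The two-point bound.** Only $\theta_{i1}=z_i+\tau^2x_i/2$ and $\theta_{i2}=-\tau w_i/2$ depend on $\tau$. The Kullback–Leibler divergence between the two laws of all $2n$ triples $(x_i,z_i,y_i)$ is therefore $(1+1/n)/4$. By Pinsker's inequality, ${\rm TV}\le\sqrt{{\rm KL}/2}$, their total variation distance is at most $8^{-1/2}+o(1)$, which is eventually below $0.36$.

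Suppose $\tilde b$ had the stated limit in both models. The two probabilities of the event $\{\sqrt n\,\tilde b>1/2\}$ would then differ, in the limit, by $2\Phi(1/2)-1>0.38$. This is a contradiction. ∎

### D.3 Technical lemma

**Lemma D.1 (Latent factors of the debiasing sample).** *With probability tending to one, every problem (4.2) has a unique solution, and*

$$\mathbb E_{\mathcal C}\Delta_{ik}^2\lesssim(1+\|f_i\|^2)(\eta^2+\|t_k\|^2).$$

*Moreover, there is $\theta_{ik}'\in\mathcal R_C$, depending only on $\mathcal C$ and $(y_{il})_{l\ne k}$, such that $|\hat\theta_{ik}-\theta_{ik}'|\lesssim|\epsilon_{ik}|/p$. The implied constants are $\mathcal C$-measurable.*

*Proof.* By Theorem 2, $\sigma_{\min}(\hat\Gamma_{\mathcal K})\gtrsim\sqrt p$, and all vectors $\hat Bx_i+\hat\Gamma z_i=\theta_i+Tf_i$ lie in $\mathcal R_C^p$. So (4.2) minimizes a function with curvature $\gtrsim p$ over a closed convex set. This set contains $z_i$ and does not depend on $y_i$.

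Let $\hat z_i(y)$ be the solution for an arbitrary data vector $y\in\mathbb R^p$. Adding the first-order optimality inequalities for $y$ and $y'$ gives

$$\|\hat z_i(y)-\hat z_i(y')\|\lesssim\frac1p\Big\|\sum_{k\in\mathcal K}\hat\gamma_k(y_k-y_k')\Big\|.\tag{D.3}$$

For $y'=A'(\theta_i+Tf_i)$, the solution is $z_i$. Hence

$$\mathbb E_{\mathcal C}\|\hat z_i-z_i\|^2\lesssim1/p+\eta^2\|f_i\|^2.$$

The first claim follows from $\Delta_{ik}=f_i^\top t_k+\hat\gamma_k^\top(\hat z_i-z_i)$. For the second, let $\theta_{ik}'$ be the fitted value when $y_{ik}$ is replaced by $A'(\theta_{ik})$, and apply (D.3). ∎
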